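# When Does a Gaussian Kernel See the Intrinsic Dimension of a Manifold?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gaussian kernel methods learn at the intrinsic rate on a $d$-dimensional submanifold of $\mathbb R^n$ when the variance is matched to the sample size. We determine their worst-case rates, up to logarithmic factors, for all variances between the matched one and a constant. Both the support vector machine (SVM) and least squares regularization are treated. The answer is governed by the Gevrey order $\gamma$ of the embedding: with a fixed variance, the algorithms learn as if the dimension were $\min\{n,\gamma d\}$. On analytic manifolds a fixed variance is therefore minimax optimal up to logarithms. On an arbitrarily small smooth perturbation of the round sphere it suffers the full curse of the ambient dimension, whatever the regularization parameter. For each $\gamma$ we also find the exact power of the sample size at which the variance must shrink to restore the intrinsic rate.

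**Key words and phrases:** Manifold learning, Gaussian kernels, support vector machine, Gevrey classes, effective dimension, lower bounds.

## 1 Introduction and Gaussian Regularization Schemes

Ye and Zhou [20] proved that SVM classification by Gaussians with flexible variances has a learning rate determined by the **intrinsic dimension** of the input manifold. Their theorem combines two ingredients, a low-dimensional input space and a variance that is allowed to shrink. In this paper we ask which of the two is responsible. Does a Gaussian kernel benefit from the manifold by itself, or only when its variance is small, and how small must it be?

### 1.1 Classification and regression

Let $X\subset\mathbb R^n$ and $Y=\{1,-1\}$. Let $\rho$ be a probability measure on $X\times Y$ with marginal $\rho_X$ and **regression function** $f_\rho(x)=\mathbb E(y|x)$. The misclassification error $\mathcal R(\mathcal C)=\mathrm{Prob}\{\mathcal C(x)\ne y\}$ is minimized by the **Bayes rule** $f_c=\mathrm{sgn}(f_\rho)$, where $\mathrm{sgn}(0)=1$. We have
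$$\mathcal R(\mathcal C)-\mathcal R(f_c)=\int_{\{\mathcal C\ne f_c\}}|f_\rho|\,d\rho_X .$$

### 1.2 Regularization schemes

Let $\mathcal H_\sigma$, with norm $\|\cdot\|_\sigma$, be the reproducing kernel Hilbert space on $\mathbb R^n$ of
$$K_\sigma(x,x')=\exp\{-|x-x'|^2/(2\sigma^2)\}.$$
As in [20], we call $\sigma$ the variance. Given an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ from $\rho$ and $\lambda>0$, define
$$f_{\mathbf z}=\arg\min_{f\in\mathcal H_\sigma}\Big\{\frac1m\sum_{i=1}^m\phi(y_if(x_i))+\lambda\|f\|_\sigma^2\Big\}.\tag{1.1}$$
The hinge loss $\phi(t)=(1-t)_+$ gives the SVM, and $\phi(t)=(1-t)^2$ gives least squares regularization. In both cases $\|f_{\mathbf z}\|_\sigma\le\lambda^{-1/2}$. We write $\pi(f)$ for $f$ clipped to $[-1,1]$.

### 1.3 Fixed and flexible variances

For targets of smoothness $s$, a variance of order $m^{-1/(2s+d)}$ gives the intrinsic regression rate $m^{-2s/(2s+d)}$ up to logarithms. Yang and Dunson [19] proved this for Gaussian process regression with $s\le2$. All orders of smoothness are covered by Hamm and Steinwart [9], who also treat the hinge loss, and by Tang, Wu, Cheng and Dunson [17]. Lei, Shi and Yuan [11] extended the approximation theory to Besov spaces. In all these works the variance shrinks with the resolution at which the target is learned.

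For a fixed variance, Smale and Zhou [13] showed that the approximation error decays only logarithmically in the norm of the approximant. This is the reason given in [20] for using flexible variances. It does not exclude good rates when $\lambda$ is exponentially small, and Lin and Reimherr [12] obtained minimax rates in that way on Euclidean domains.

On a manifold, such small values of $\lambda$ make the algorithm sensitive to exponentially small features of the embedding. The general eigenvalue bound available in this range involves $n$ rather than $d$ [1]. Geometric and kernel notions of dimension are compared in [16]. To our knowledge, the learning rates on manifolds in this range have not been determined before.

## 2 Main Results on Riemannian Manifolds

Let $X$ be a connected compact $C^\infty$ submanifold of $\mathbb R^n$ without boundary, of dimension $1\le d<n$, with volume measure $V$.

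**Definition 1.** *Let $1\le\gamma<\infty$. We say that $X$ is of **Gevrey class** $G^\gamma$ if it is a finite union of sets each of which, after a rigid motion, is the graph of a map $F$ from a cube of $\mathbb R^d$ to $\mathbb R^{n-d}$ with*
$$|\partial^\beta F|\le A_0^{|\beta|+1}(|\beta|!)^\gamma\qquad\text{for all }\beta$$
*and some constant $A_0$. Every $X$ is said to be of class $G^\infty$.*

The class $G^1$ consists of the real analytic manifolds. Put $\nu=1/(\gamma-1)$ for $1<\gamma<\infty$ and $\nu=0$ for $\gamma\in\{1,\infty\}$. Set
$$D=\min\{n,\gamma d\},\qquad \tau=(1+\nu)(D-d).$$

**Definition 2.** *For $s>0$ and $m^{-1/(2s+d)}\le\sigma\le1$, the **resolution** is*
$$h_{m,\sigma}=\max\Big\{m^{-\frac1{2s+d}},\ \min\Big\{m^{-\frac1{2s+D}},\ \Big(\frac{\sigma^{2\tau}}m\Big)^{\frac1{2s+D+\tau}}\Big\}\Big\}.\tag{2.1}$$
*The associated regularization parameter is*
$$\lambda_{m,\sigma}=\exp\big(-\min\{\sigma^2h_{m,\sigma}^{-2},\,h_{m,\sigma}^{-1}\}\log^4m\big).$$

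Let $\mathcal B^s$ be the set of restrictions to $X$ of functions in the unit ball of the Hölder space $C^s(\mathbb R^n)$. For integer $s$ we mean $C^{s-1,1}$. Over this class no algorithm can improve on $m^{-2s/(2s+d)}$ in regression or on $m^{-s/(2s+d)}$ in classification, by [15, 18] applied in a chart.

For each $1<\gamma\le\infty$ we construct in §3.3 a manifold $X_\gamma$ of class $G^\gamma$. It can be taken arbitrarily close to the unit sphere $S^d\subset\mathbb R^{d+1}\subset\mathbb R^n$ in the $C^\infty$ topology. It does not depend on $m$, $\sigma$ or $s$.

Theorems 1 and 2 hold for all $m\ge m_0$ and all $m^{-1/(2s+d)}\le\sigma\le1$. The constants $m_0$ and $C$ depend only on $X$, $\gamma$, $s$ and the constants in the assumptions on $\rho$.

**Theorem 1.** *Let $\phi$ be the hinge loss.*

*(a) Let $X$ be of class $G^\gamma$, $1\le\gamma\le\infty$. Assume one of the following:*

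- *(A) $f_\rho\in\mathcal B^s$ with $0<s\le1$;*
- *(B) $d\rho_X\le C_\rho\,dV$, the Bayes rule lies in the interpolation space $(L^1(X),H^1_2(X))_\theta$ of [20], and $s=2\theta$.*

*Then with $\lambda=\lambda_{m,\sigma}$,*
$$\mathbb E\,\mathcal R(\mathrm{sgn} f_{\mathbf z})-\mathcal R(f_c)\le h_{m,\sigma}^{s}\log^Cm .$$

*(b) Let $X=X_\gamma$, $1<\gamma\le\infty$, and $0<s\le 1$. For every $\lambda>0$ there is a measure $\rho$ satisfying (A) for which*
$$\mathbb E\,\mathcal R(\mathrm{sgn} f_{\mathbf z})-\mathcal R(f_c)\ge h_{m,\sigma}^{s}\log^{-C}m .$$

For least squares we cover every smoothness. Moreover, a single measure with uniform marginal is extremal for all $m$, $\sigma$ and $\lambda$.

**Theorem 2.** *Let $\phi$ be the least squares loss and $s>0$.*

*(a) Let $X$ be of class $G^\gamma$, $1\le\gamma\le\infty$, and let $f_\rho\in\mathcal B^s$. Then with $\lambda=\lambda_{m,\sigma}$,*
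$$\mathbb E\|\pi(f_{\mathbf z})-f_\rho\|^2_{L^2_{\rho_X}}\le h_{m,\sigma}^{2s}\log^Cm .$$

*(b) Let $X=X_\gamma$, $1<\gamma\le\infty$. There is a measure $\rho$, independent of $m$ and $\sigma$, with $\rho_X=V/V(X)$ and $f_\rho\in\mathcal B^s$, such that*
$$\inf_{\lambda>0}\mathbb E\|\pi(f_{\mathbf z})-f_\rho\|^2_{L^2_{\rho_X}}\ge h_{m,\sigma}^{2s}\log^{-C}m .$$

In both lower bounds $\lambda$ is arbitrary but does not depend on the sample. The following consequences are read off from (2.1).

**Corollary 1.** *Up to logarithmic factors, the worst-case rates over $\mathcal B^s$ and over manifolds of class $G^\gamma$ behave as follows.*

*(i) With a fixed variance $\sigma\le1$, the rate is exactly $m^{-2s/(2s+D)}$ for least squares. For the SVM with $s\le1$ it is exactly $m^{-s/(2s+D)}$.*

*(ii) If $\gamma=1$, every variance in $[m^{-1/(2s+d)},1]$ is minimax optimal.*

*(iii) If $\gamma>1$, the variance $\sigma=m^{-a}$ with $0\le a\le\frac1{2s+d}$ is minimax optimal if and only if*
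$$a\ge\Big(1-\frac1{2\gamma}\Big)\frac1{2s+d}.$$

Thus flexible variances are not needed on analytic manifolds. Under the regularity assumption of [20], a single fixed Gaussian gives the exponent $2\theta/(4\theta+d)$ there, compared with $\theta/(6\theta+d)$ in [20, Theorem 1]. On general $C^\infty$ manifolds, the tuning used in the literature cannot be relaxed by any power of $m$.

**Example 1.** For $d=1$, each $X_\gamma$ is a smooth closed curve and so is isometric to a circle. A fixed Gaussian learns on it as in dimension $\min\{n,\gamma\}$. Together with the round circle, these curves realize every real dimension in $[1,n]$. The dimension seen by the kernel is a property of the embedding, and the Riemannian metric does not determine it.

The same dimension appears in the spectrum.

**Theorem 3.** *Fix $0<\sigma\le1$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the integral operator with kernel $K_\sigma$ on $L^2(X,V)$. If $X$ is of class $G^\gamma$, then $\mu_j\le C\exp(-cj^{1/D})$. If $X=X_\gamma$, then $\mu_j\ge\exp(-j^{1/D}\log^Cj)$ for all large $j$.*

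Theorem 3 has precedents in complex analysis. Diederich and Fornæss [5] constructed a smooth curve that is not pluripolar. Coman, Levenberg and Poletsky [3] proved pluripolarity under Gevrey conditions. Eroshkin [6] bounded by $\gamma d$ an entropy exponent of holomorphic functions restricted to a Gevrey manifold, and the upper bound in Theorem 3 is essentially that estimate. For learning rates we need two-sided estimates that are uniform in $\sigma$. We also need to turn them into lower bounds for (1.1) that remain valid as $\lambda\to0$.

## 3 Approximation and Interpolation on Manifolds by Gaussians

In what follows $m$ is large, $\Lambda=\log m$, and $1/m\le\sigma\le1$. The positive constants $c,C$ may change from line to line and never depend on $m,\sigma,\lambda$ or $L$. For $L\ge1$ put
$$R(L)=\min\{1,\sigma\sqrt L\},\qquad h(L)=\frac{R(L)}L,\qquad N(L)=h(L)^{-d}\max\{1,LR(L)^\nu\}^{D-d}.\tag{3.1}$$
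We shall see that functions of norm $e^L$ resolve details of size about $h(L)$ and have up to about $N(L)$ degrees of freedom on $X$. The function $h$ is decreasing, $N$ is increasing, and for $t\ge1$,
$$1\le N(L)\le h(L)^{-D},\qquad h(tL)\ge h(L)/t,\qquad N(tL)\le t^CN(L).\tag{3.2}$$

### 3.1 Some facts about Gaussian spaces

We use two standard descriptions of the norm (see [14, §4.4]). For any $a\in\mathbb R^n$,
$$\Big\|K_\sigma(a,x)\sum_\beta c_\beta(x-a)^\beta\Big\|_\sigma^2=\sum_\beta c_\beta^2\sigma^{2|\beta|}\beta!,\qquad \|f\|_\sigma^2=C_n\sigma^{-n}\int|\hat f(\xi)|^2e^{\sigma^2|\xi|^2/2}d\xi.\tag{3.3}$$
By the first formula and the Cauchy–Schwarz inequality, each $f\in\mathcal H_\sigma$ extends to an entire function with
$$|f(z)|\le\|f\|_\sigma\exp(|\mathrm{Im}\,z|^2/\sigma^2).\tag{3.4}$$

**Lemma 1.** *Let $\Gamma$ be a circle of radius at most $1$, parametrized by angle, and let $I$ be an interval of length at most $2R(L)$. If $f\in\mathcal H_\sigma$ and $\max_I|f\circ\Gamma|\ge e^{-L}\|f\|_\sigma>0$, then $f\circ\Gamma$ has at most $CL$ zeros in $I$.*

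*Proof.* Take the complex disc of radius $4R(L)$ centered at a maximum point. On it $|\mathrm{Im}\,\Gamma|\le CR(L)$, so $|f\circ\Gamma|\le e^{CL}\|f\|_\sigma$ by (3.4). Jensen's formula bounds by $CL$ the number of zeros in the concentric disc of half the radius. □

**Lemma 2.** *Let $1\le L\le m$. Let $g$ be a real function with $\|g\|_{L^2(\mathbb R^n)}\le m^C$ whose Fourier transform is supported in $\{|\xi|\le\Lambda/h(L)\}$. Then some $\tilde g\in\mathcal H_\sigma$ satisfies $\sup_X|g-\tilde g|\le1/m$ and $\|\tilde g\|_\sigma\le\exp(L\Lambda^3)$.*

*Proof.* If $R(L)<1$, then $\sigma^2|\xi|^2\le L\Lambda^2$ on the support of $\hat g$. By (3.3) we may take $\tilde g=g$.

If $R(L)=1$, then $h(L)=1/L$ and $\sigma^{-2}\le L$. Choose $r\ge1$ with $X\subset[-r,r]^n$. The entire function $g(z)\exp(\sum_jz_j^2/2\sigma^2)$ is bounded by $e^{CL\Lambda}$ on the polydisc of radius $er$. By Cauchy's estimates, its Taylor polynomial $p$ of some degree $k\le CL\Lambda$ approximates it within $1/m$ on $X$ and has coefficients bounded by $e^{CL\Lambda}$. Take $\tilde g=K_\sigma(0,\cdot)\,p$. Since $k!\le e^{CL\Lambda^2}$, the norm bound follows from (3.3). □

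### 3.2 Counting degrees of freedom

**Proposition 1.** *Let $X$ be of class $G^\gamma$ and $L\ge1$. There is a linear space $E$ of measurable functions on $X$ with $\dim E\le CN(L)$ such that every $f\in\mathcal H_\sigma$ is within $e^{-L}\|f\|_\sigma$ of an element of $E$, uniformly on $X$.*

*Proof.* Write $R=R(L)$. Let $P$ be a positive integer, with $P=P^{1-\gamma}=1$ if $\gamma=\infty$. Put $r=c\min\{R,P^{1-\gamma}\}$ with $c$ small. Divide the cube of each chart into at most $Cr^{-d}$ cubes of side at most $r$. Fix one of them, with center $u_0$, and let $F_P$ be the Taylor polynomial of $F$ of degree $P$ at $u_0$.

Let $1\le p\le P+1$. At any base point, the Taylor term of $F$ of degree $p$, evaluated at $\zeta\in\mathbb C^d$ with $|\zeta|_\infty\le er$, has size at most
$$A_0^{p+1}(p!)^{\gamma-1}(der)^p\le Cr\,(CrP^{\gamma-1})^{p-1}\le \tfrac12Re^{1-p}.$$
For $\gamma=\infty$ the last bound holds because only $p=1,2$ occur. Hence $|F_P(u_0+\zeta)-F(u_0)|\le R$ for these $\zeta$. Also $|F-F_P|\le Re^{-P}$ on the real cube.

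Let $\|f\|_\sigma=1$. By (3.4), the function
$$G(\zeta,v)=f\big(u_0+\zeta,\ F_P(u_0+\zeta)+v\big)$$
is bounded by $e^{CL}$ on the polydisc $|\zeta|_\infty\le er$, $|v|_\infty\le R$ of $\mathbb C^d\times\mathbb C^{n-d}$. The piece of $X$ above our cube is given by $\zeta=u-u_0$ and $v=F(u)-F_P(u)$. On this piece, the term in $\zeta^\beta v^{\beta'}$ of the Taylor series of $G$ has size at most $\exp(CL-|\beta|-P|\beta'|)$.

For a large constant $C'$, the terms with $|\beta|+P|\beta'|>C'L$ therefore sum to at most $e^{-L}$. At most $CL^d(1+L/P)^{n-d}$ monomials remain, and they do not depend on $f$. After making the pieces disjoint, we obtain a space $E$ with
$$\dim E\le C(L/r)^d(1+L/P)^{n-d}.$$
If $\gamma d\le n$, take $P=\lceil L\rceil$. Otherwise take $P=\lceil R^{-\nu}\rceil$, so that $r\ge cR$. In both cases the bound is at most $CN(L)$. □

Let $\mathbf K$ be the Gram matrix of $K_\sigma$ at any $M$ points of $X$. By Proposition 1, all but $CN(L)$ of its eigenvalues are at most $Me^{-2L}$. Hence
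$$\mathrm{tr}\,\mathbf K(\mathbf K+\mu I)^{-1}\le CN(L)\qquad\text{whenever }\mu\ge M^2e^{-2L}.\tag{3.5}$$

### 3.3 A perturbed sphere

Fix $1<\gamma\le\infty$ and put $q=n-d$. The idea is to write the binary digits of the tangential coordinates into the normal coordinates, with amplitudes as large as the class $G^\gamma$ permits.

Let $b=1/(4\sqrt d)$ and $b_l=b\,2^{-l}(l+1)^{-2}$. Start from $[0,b]$ at level $0$. From each interval of level $l-1$ remove a central open gap of length $b_l$, leaving a left and a right child of level $l$. The intervals of level $l$ have length between $b2^{-l-1}$ and $b2^{-l}$ and are at least $b_l$ apart.

Take the indicator function of the $b_l/6$-neighborhood of the right children of level $l$. Following [10, §1.3], convolve it with the uniform densities on centered intervals of lengths $a_1,a_2,\dots$, where $\sum a_i\le b_l/3$. The resulting function $\psi_l$ equals $1$ on these children and vanishes at distance at least $b_l/3$ from them. It satisfies $|\psi_l^{(p)}|\le\prod_{i\le p}2/a_i$. We choose the lengths as follows.

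- For $\gamma<\infty$, take $a_i=\max\{i,P_l\}^{-\gamma}$ with the least admissible positive integer $P_l$. Then $P_l\le Cb_l^{-\nu}$. Since $\prod_{i\le p}\max\{i,P_l\}\le p!\,e^{P_l}$, we have $|\psi_l^{(p)}|\le2^pe^{\gamma P_l}(p!)^\gamma$. Put $\omega_l=e^{-\gamma P_l}$.
- For $\gamma=\infty$, take $a_i=2^{-i}b_l/3$, so that $|\psi_l^{(p)}|\le C_pb_l^{-p}$. Put $\omega_l=1$.

Number the pairs $(l,j)$ with $l\ge1$ and $1\le j\le d$ by $t=(l-1)d+j$. For a small fixed $\delta>0$, set $\varepsilon_t=\delta\,\omega_le^{-t^2}$. Then
$$\sum_{t'>t}\varepsilon_{t'}\le\varepsilon_t/2,\qquad \log(2/\varepsilon_t)\le Cl^C2^{\nu l}.\tag{3.6}$$
Let $\chi$ be a cutoff of class $G^\gamma$ that equals $1$ on $[0,b]^d$ and is supported in $\{|u|<1/2\}$. Define
$$\Psi_i(u)=\chi(u)\sum_{t\equiv i\ (\mathrm{mod}\ q)}\varepsilon_t\,\psi_{l}(u_{j}),\qquad i=1,\dots,q,$$
where $(l,j)$ is the pair numbered $t$. The derivative bounds above show that $\Psi=(\Psi_1,\dots,\Psi_q)$ is of class $G^\gamma$.

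The manifold $X_\gamma$ is obtained from $S^d$ by replacing its upper cap over $\{|u|\le1/2\}$ with
$$\Big\{\Big(u,\ \sqrt{1-|u|^2+\Psi_1(u)},\ \Psi_2(u),\dots,\Psi_q(u)\Big):|u|\le1/2\Big\}.$$
It is of class $G^\gamma$ and tends to $S^d$ as $\delta\to0$. From now on, "above $u$" refers to this cap. The quadratic map
$$Z(x)=(x_1^2+\dots+x_{d+1}^2-1,\ x_{d+2},\dots,x_n)$$
takes the value $\Psi(u)$ at the point above $u$.

A **cube of level $l$** is a product of $d$ intervals of level $l$. Its **core** is the product of the middle thirds of their central gaps. On the core, $\psi_{l'}(u_j)=0$ for $l'>l$. For $l'\le l$, the value $\psi_{l'}(u_j)$ is $1$ or $0$ according as the ancestor of level $l'$ of the $j$th interval is a right or a left child. Thus $\Psi$ is constant on each core.

We also use the unperturbed region
$$W=\{x\in S^d:\ x_1=\varrho\sin\alpha,\ x_{d+1}=-\varrho\cos\alpha,\ 0\le\alpha\le1,\ \varrho\ge1/2\}\subset X_\gamma .$$
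It is a union of circular arcs parametrized by $\alpha$, and $\alpha$ is a smooth function of $x$ near $W$.

### 3.4 Interpolation on the cores

Write $\|p\|_Q=\sup_Q|p|$, and let $\mathcal P_L$ be the space of polynomials on $\mathbb R^d$ of degree at most $L$.

**Proposition 2.** *Let $X=X_\gamma$, $1\le L\le m$ and $N=N(L)$. There is a family $\mathcal F$ of disjoint cores, each of volume at least $\Lambda^{-C}L^d/N$, with*
$$\Lambda^{-C}N/L^d\le|\mathcal F|\le CN/L^d .$$
*For each $Q\in\mathcal F$ there is a linear map $p\mapsto g_{Q,p}$ from $\mathcal P_L$ to $\mathcal H_\sigma$ such that:*

*(i) above $Q$ we have $g_{Q,p}=G_Q\,p$, where the function $G_Q\ge1$ does not depend on $p$;*

*(ii) above the other cores of $\mathcal F$ we have $|g_{Q,p}|\le e^{-L\Lambda^2}\|p\|_Q$;*

*(iii) $\|g_{Q,p}\|_\sigma\le\exp(L\Lambda^C)\|p\|_Q$.*

*Proof.* Put $R=R(L)$ and $T=\max\{1,LR^\nu\}$. Let $l_0\ge0$ be the least integer with $2^{-l_0}\le R$. Let $l_1\ge l_0$ be the largest integer with $2^{(l_1-l_0)d}\le T^{D-d}$. Then $l_1\le C\Lambda$, and $2^{l_1d}$ is comparable to $N/L^d$. The cores of level $l_1$ have side $b_{l_1+1}/3$, so they have the required volume.

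*Step 1: Separating cores by the normal coordinates.* Fix a cube $B$ of level $l_0$ and a core $Q\subset B$ of level $l_1$. We construct a polynomial $\ell_Q$ on $\mathbb R^q$ such that $\ell_Q\circ\Psi$ equals $1$ on $Q$ and $0$ on the other cores of level $l_1$ in $B$.

If $l_1=l_0$, take $\ell_Q=1$. Otherwise $T=LR^\nu$. The inequalities $D-d\le q$ and $\nu(D-d)\le d$ then give
$$2^{\nu l_0}\le CL/T,\qquad 2^{(l_1-l_0)d/q}\le T,\qquad 2^{\nu(l_1-l_0)}\le T.\tag{3.7}$$
Let $\mathcal Z_i$ be the set of values of $\Psi_i$ on these cores. Up to a common shift, it consists of the sums $\sum e_t\varepsilon_t$ with digits $e_t\in\{0,1\}$, where $l_0d<t\le l_1d$ and $t\equiv i\pmod q$. In particular $|\mathcal Z_i|\le2T\le2L$.

By (3.6), two sums whose digits first differ at $t$ are at least $\varepsilon_t/2$ apart. So different cores carry different values of $\Psi$, and we may take
$$\ell_Q(z)=\prod_{i=1}^q\ \prod_{z'\in\mathcal Z_i\setminus\{\Psi_i(Q)\}}\frac{z_i-z'}{\Psi_i(Q)-z'} .$$

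If $t$ belongs to level $l$, at most $C2^{(l_1-l)d/q}$ elements of $\mathcal Z_i$ first differ from $\Psi_i(Q)$ at $t$. By (3.6), the product of all the denominators has absolute value at least
$$\exp\Big(-\Lambda^C\sum_{l=l_0}^{l_1}2^{(l_1-l)d/q}\,2^{\nu l}\Big).$$
The summands form a geometric progression. By (3.7), its first and last terms are at most $CL$. Hence $\ell_Q$ has degree at most $CL$ and coefficients bounded by $\exp(L\Lambda^C)$.

*Step 2: Passing to the Gaussian space.* Choose a point $a$ above $B$. Above $B$ we have $|x-a|\le CR$, so $K_\sigma(a,x)\ge e^{-C_0L}$ for a constant $C_0$. Define
$$g_{Q,p}(x)=e^{C_0L}K_\sigma(a,x)\,\ell_Q(Z(x))\,p(x_1,\dots,x_d).$$
This function satisfies (i) and vanishes above the other cores of level $l_1$ in $B$.

The side of $Q$ is at least $m^{-C}$, so the coefficients of $p$ are bounded by $e^{CL\Lambda}\|p\|_Q$. The polynomial factor of $g_{Q,p}$ therefore has degree at most $CL$, and its coefficients in powers of $x-a$ are bounded by $\exp(L\Lambda^C)\|p\|_Q$. Now (3.3) gives (iii). We also obtain a constant $C_1$ such that, on $X$,
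$$|g_{Q,p}(x)|\le\exp\big(L\Lambda^{C_1}-|x-a|^2/2\sigma^2\big)\|p\|_Q.\tag{3.8}$$

*Step 3: Separating the cubes $B$.* If $R=1$, there is only one cube of level $l_0$, and we keep it. Otherwise $R=\sigma\sqrt L$, and we keep a maximal family of cubes of level $l_0$ at mutual distances at least $R\Lambda^{C_1+2}$. These cubes have side comparable to $R$, so a fraction at least $\Lambda^{-C}$ is kept. Let $\mathcal F$ consist of the cores of level $l_1$ in the kept cubes. Then (3.8) gives (ii). □

The Remez inequality of Brudnyi and Ganzburg [2] states that
$$\|p\|_Q\le(4d|Q|/|\Omega|)^{\deg p}\sup_\Omega|p|$$
for measurable $\Omega\subset Q$. Hence for $p\in\mathcal P_L$ the set
$$\Omega(Q,p)=\{u\in Q:|p(u)|\ge(8d)^{-L}\|p\|_Q\}$$
fills at least half of $Q$.

Let $g=\sum_{Q\in\mathcal F}g_{Q,p_Q}$, and suppose that $\max_Q\|p_Q\|_Q=1$ is attained at $Q_0$. By (i) and (ii), $|g|\ge\frac12(8d)^{-L}$ above $\Omega(Q_0,p_{Q_0})$. So the map $(p_Q)\mapsto g$ is injective. By (iii), there is a number $\kappa=\exp(-L\Lambda^C)$ such that
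$$g(x)^2\ge\kappa\|g\|_\sigma^2\qquad\text{for all }x\text{ above }\Omega(Q_0,p_{Q_0}).\tag{3.9}$$

### 3.5 Proof of Theorem 3

The $\mu_j$ are the squared singular values of the restriction map $\mathcal H_\sigma\to L^2(X,V)$. For fixed $\sigma$ and large $L$ we have $N(L)=L^D$. Proposition 1 gives $\mu_j\le V(X)e^{-2L}$ for $j>CL^D$, which is the upper bound.

On $X_\gamma$, apply Proposition 2 with $m=\lceil L\rceil$. The sums $\sum g_{Q,p_Q}$ form a space of dimension at least $L^D\log^{-C}L$. By (3.9), its elements satisfy $\|g\|_{L^2(X,V)}^2\ge\exp(-L\log^CL)\|g\|_\sigma^2$. The min-max principle gives the lower bound. □

## 4 Learning Rates

Let $m^{-1/(2s+d)}\le\sigma\le1$. Since $h(1)=\sigma$ and $N(1)=\sigma^{-d}$, there is a unique $L\ge1$ with $m\,h(L)^{2s}=N(L)$. We fix this $L$ and write $h=h(L)$ and $N=N(L)$. By (3.1),
$$L=\min\{\sigma^2h^{-2},h^{-1}\},\qquad N=\max\big\{h^{-d},\min\{h^{-D},\sigma^{2\tau}h^{-D-\tau}\}\big\}.$$
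It follows that $h=h_{m,\sigma}$, $L\le m$ and $\lambda_{m,\sigma}=\exp(-L\Lambda^4)$. Moreover,
$$N/m=h^{2s}\le m^{-2\eta},\qquad \eta=s/(2s+D).\tag{4.1}$$

### 4.1 Learning rates for the SVM classifier

*Proof of Theorem 1(a).* Let $\mathcal E(f)=\int(1-yf(x))_+d\rho$, and let $\mathcal E_{\mathbf z}$ be its empirical version. We first find a function $g$ as in Lemma 2 with $\mathcal E(g)-\mathcal E(f_c)\le Ch^s$.

Under (A), let $F$ be the Hölder extension of $f_\rho$. Let $f^*$ equal $\mathrm{sgn}F$ within distance $1$ of $X$ and $0$ elsewhere. Choose a nonnegative Schwartz function $k$ of integral $1$ whose Fourier transform is supported in the unit ball. Put $g=f^**h^{-n}k(\cdot/h)$, so that $|g|\le1$. If $x\in X$ and $f^*(x-v)\neq f_c(x)$, then $|f_\rho(x)|\le|v|^s$. Therefore
$$\mathcal E(g)-\mathcal E(f_c)=\int|f_\rho||g-f_c|\,d\rho_X\le2h^s\int|v|^sk(v)\,dv .$$

Under (B), consider the function $(\sqrt{2\pi}h)^{-d}\int_XK_h(\cdot,x)f_c(x)\,dV(x)$. It is within $Ch^{2\theta}$ of $f_c$ in $L^1(X)$, by the proof of Proposition 7 in [20]. Its Fourier transform is bounded by $Ch^{n-d}e^{-h^2|\xi|^2/2}$. Truncating the transform to $|\xi|\le\Lambda/h$ changes the function by at most $1/m$ and gives $g$.

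Take $\tilde g$ from Lemma 2, so that $\lambda\|\tilde g\|_\sigma^2\le1/m$. Apply Proposition 1 with $L\Lambda^4$ in place of $L$. It gives a space $E$, independent of $\mathbf z$, with $\dim E\le N\Lambda^C$ and with $f_{\mathbf z}$ uniformly within $1/m$ of $E$.

The class $\pi(E)$ has pseudo-dimension at most $\dim E$. The standard uniform deviation bound [8, Chapter 9] gives
$$\mathbb E\sup_{e\in E}|\mathcal E(\pi e)-\mathcal E_{\mathbf z}(\pi e)|\le C\sqrt{\Lambda\dim E/m}\le h^s\Lambda^C .$$
We also have $\mathcal E_{\mathbf z}(\pi f_{\mathbf z})\le\mathcal E_{\mathbf z}(f_{\mathbf z})\le\mathcal E_{\mathbf z}(\tilde g)+1/m$. Hence $\mathbb E\,\mathcal E(\pi f_{\mathbf z})-\mathcal E(f_c)\le h^s\Lambda^C$. Zhang's inequality [21],
$$\mathcal R(\mathrm{sgn}f)-\mathcal R(f_c)\le\mathcal E(f)-\mathcal E(f_c),$$
applied to $f=\pi(f_{\mathbf z})$, completes the proof. □

*Proof of Theorem 1(b).* In each $Q\in\mathcal F$ take an equispaced tensor grid with $\lfloor L/d\rfloor+1$ points per side. Let $\mathcal A$ be the set of points above these grids, so that $N\Lambda^{-C}\le|\mathcal A|\le CN$.

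The Lagrange basis polynomials of each grid lie in $\mathcal P_L$ and are bounded by $C^L$ on their core. By Proposition 2, for each $a\in\mathcal A$ there is $g_a\in\mathcal H_\sigma$ with
$$g_a(a)=1,\qquad |g_a|\le m^{-2}\text{ on }\mathcal A\setminus\{a\},\qquad\|g_a\|_\sigma\le B_0:=\exp(L\Lambda^C).$$
Put $\lambda_0=(m^2B_0)^{-2}$.

*Case 1: $\lambda\le\lambda_0$.* Let $\rho_X$ be uniform on $\mathcal A$, and let $f_\rho$ be the constant $\sqrt{|\mathcal A|/m}$. Suppose that a strict majority of the labels observed at $a$ equal $-1$. We claim that $f_{\mathbf z}(a)<0$.

As a function of $f(a)$, the empirical loss incurred at $a$ has slope at least $1/m$ on $[-1,\infty)$. If $f_{\mathbf z}(a)\ge0$, then replacing $f_{\mathbf z}$ by $f_{\mathbf z}-g_a$ changes the objective in (1.1) by at most
$$-m^{-1}+m^{-2}+2\sqrt\lambda B_0+\lambda B_0^2<0 .$$
This contradiction proves the claim.

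The sum of the labels at $a$ has mean $\sqrt{m/|\mathcal A|}$ and variance $(1+o(1))m/|\mathcal A|$. By (4.1), $m/|\mathcal A|\to\infty$. The Berry–Esseen theorem shows that the sum is negative with probability at least $1/10$. The expected excess error is therefore at least $\frac1{10}\sqrt{|\mathcal A|/m}\ge h^s\Lambda^{-C}$.

*Case 2: $\lambda>\lambda_0$.* Choose $L_1=L\Lambda^C\ge\Lambda^2$ with $e^{L_1}\ge1/\lambda_0$. Put $R_1=R(L_1)$ and $h_1=h(L_1)/\Lambda$. Let $\rho_X$ be uniform on the arc $\varrho=1$ of $W$, and let $f_\rho=c\,h_1^s\sin(\alpha/h_1)$ there. For small $c$ this function extends to an element of $\mathcal B^s$ bounded by $1/2$.

The optimality condition for (1.1) reads
$$f_{\mathbf z}=\frac1{2m\lambda}\sum_i\beta_iy_iK_\sigma(x_i,\cdot),\qquad 0\le\beta_i\le1,\qquad\beta_i=1\text{ if }y_if_{\mathbf z}(x_i)<1 .$$
In particular $\|f_{\mathbf z}\|_\sigma\le1/(2\lambda)\le e^{L_1}$.

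Divide the arc into equal subarcs of length between $R_1$ and $2R_1$. Let $I$ be one of them, with midpoint $a$. With probability at least $1/2$, some sample point lies within arc length $\sigma/2$ of $a$. Changing its label changes
$$S_I=\sum_{x_i\in I}y_iK_\sigma(x_i,a)$$
by at least $1$, and each label has conditional probability at least $1/4$. So $|S_I|\ge1/2$ with probability at least $1/8$.

On this event, $\max_I|f_{\mathbf z}|\ge e^{-L_1}\|f_{\mathbf z}\|_\sigma>0$. This is clear if the maximum is at least $1$. Otherwise $\beta_i=1$ for all $x_i\in I$. If $I$ is not the whole arc, then $R_1=\sigma\sqrt{L_1}$, and $K_\sigma(x_i,a)\le e^{-cL_1}$ for $x_i\notin I$. Thus
$$|f_{\mathbf z}(a)|\ge\frac{1/2-me^{-cL_1}}{2m\lambda}\ge\frac1{8m\lambda}\ge e^{-L_1}\|f_{\mathbf z}\|_\sigma .$$

By Lemma 1, $f_{\mathbf z}$ then has at most $CL_1$ zeros on $I$, while $f_\rho$ completes at least $c\Lambda L_1$ periods there. On most periods $f_{\mathbf z}$ has constant sign, so $I$ contributes at least $ch_1^s|I|$ to the excess error. Summing over $I$ gives an expected excess error of at least $ch_1^s\ge h^s\Lambda^{-C}$. □

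### 4.2 Learning rates for the least squares loss

We use a leave-one-out argument in the spirit of Forster and Warmuth [7]. Draw $M=m+1$ examples, with Gram matrix $\mathbf K$. Put
$$\mu=m\lambda,\qquad \mathbf A=(\mathbf K+\mu I)^{-1},\qquad\mathbf S=\mathbf K\mathbf A=I-\mu\mathbf A .$$
By block inversion, the scheme trained without the $i$th example predicts at $x_i$ the value
$$\hat y_i=\sum_{j\ne i}w_{ij}y_j,\qquad w_{ij}=-\mathbf A_{ij}/\mathbf A_{ii}.$$
Exchangeability gives
$$\mathbb E\|\pi(f_{\mathbf z})-f_\rho\|^2_{L^2_{\rho_X}}=\frac1M\sum_{i=1}^M\mathbb E\big(\pi(\hat y_i)-f_\rho(x_i)\big)^2.\tag{4.2}$$
We also use the identity
$$\mu\,v^T\mathbf Av=\min_{g\in\mathcal H_\sigma}\Big\{\sum_i(v_i-g(x_i))^2+\mu\|g\|_\sigma^2\Big\},\qquad v\in\mathbb R^M.\tag{4.3}$$

*Proof of Theorem 2(a).* Take a compactly supported $C^s$ extension of $f_\rho$. Convolve it at scale $h$ with a Schwartz function whose Fourier transform is supported in the unit ball and equals $1$ near $0$. The error is at most $Ch^s$. Lemma 2 now gives $\tilde g$ with $\sup_X|\tilde g-f_\rho|\le Ch^s$ and $\lambda\|\tilde g\|_\sigma^2\le1/m$.

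Let $v=(f_\rho(x_i))_i$. Since $0\le\mu\mathbf A\le I$, (4.3) yields $|\mu\mathbf Av|^2\le\mu v^T\mathbf Av\le CMh^{2s}$. We have
$$\hat y_i-v_i=\frac{-(\mu\mathbf Av)_i+\sum_{j\ne i}\mathbf S_{ij}(y_j-v_j)}{1-\mathbf S_{ii}} .$$
If $\mathbf S_{ii}\le1/2$, the second moment of this quantity, given the inputs, is at most $4(\mu\mathbf Av)_i^2+4\mathbf S_{ii}$. There are at most $2\,\mathrm{tr}\,\mathbf S$ other indices, and each has squared error at most $4$ after clipping.

So (4.2) is at most $Ch^{2s}+12\,\mathbb E\,\mathrm{tr}\,\mathbf S/M$. By (3.5), $\mathrm{tr}\,\mathbf S\le CN(L\Lambda^4)\le N\Lambda^C$. The result follows from (4.1). □

The next lemma bounds the weights from below, however small $\mu$ is. Write $|w_i|^2=\sum_{j\ne i}w_{ij}^2$.

**Lemma 3.** *If $v^T\mathbf Av\le\frac12\sum_i\mathbf A_{ii}v_i^2$ on a subspace of dimension $N_1$, then*
$$\sum_i\min\{1,|w_i|^2\}\ge N_1/4 .$$

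*Proof.* Let $\Delta$ be the diagonal part of $\mathbf A$, and put $\mathbf B=I-\Delta^{-1/2}\mathbf A\Delta^{-1/2}$. By the hypothesis, $\mathbf B$ has at least $N_1$ eigenvalues that are at least $1/2$. Its diagonal vanishes, and for $i\ne j$,
$$\mathbf B_{ij}^2=w_{ij}w_{ji}\le(w_{ij}^2+w_{ji}^2)/2 .$$
Let $J=\{i:|w_i|>1\}$. By interlacing, deleting the rows and columns in $J$ leaves at least $N_1-|J|$ such eigenvalues. Hence
$$\sum_{i\notin J}|w_i|^2\ge\sum_{i,j\notin J}\mathbf B_{ij}^2\ge(N_1-|J|)/4 .$$
Adding $|J|$ proves the lemma. □

*Proof of Theorem 2(b).* Let $\chi_l$ be rescaled copies of one smooth bump, with $\chi_l$ supported in $(\frac1{l+1},\frac1l)$ and equal to $1$ on the middle third $J_l$. On $W$ put
$$f_\rho=c\sum_{l\ge1}2^{-ls}\chi_l(\alpha)\sin(2^l\alpha).$$
The terms have disjoint supports, and the $p$th derivative of the $l$th term is $O(2^{l(p-s)})$. So for small $c$ this function extends to an element of $\mathcal B^s$ bounded by $1/2$. Together with $\rho_X=V/V(X)$ it defines $\rho$. Let $\kappa$ be as in (3.9).

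*Case 1: $m\lambda>\kappa/4$.* Here $\|f_{\mathbf z}\|_\sigma\le e^{L_1}/m$ for some $L_1=L\Lambda^C$. Put $R_1=R(L_1)$, and let $l$ be the least integer with $2^l\ge\Lambda^3L_1/R_1$. Then $l\le C\Lambda$ and $2^{-ls}\ge h^s\Lambda^{-C}$, which is much larger than $1/m$.

Divide $J_l$ into equal intervals of length between $\min\{|J_l|,R_1\}$ and $2R_1$. Each contains at least $c\Lambda L_1$ periods of $f_\rho$. Consider one such interval on one arc of $W$. Either $|f_{\mathbf z}|\le1/m$ throughout it, or $f_{\mathbf z}$ has at most $CL_1$ zeros there by Lemma 1. In both cases $|\pi(f_{\mathbf z})-f_\rho|\ge c2^{-ls}$ on a fixed fraction of the interval. Integrating over $W$, we find that for every sample
$$\|\pi(f_{\mathbf z})-f_\rho\|^2_{L^2_{\rho_X}}\ge c\,l^{-2}2^{-2ls}\ge h^{2s}\Lambda^{-C}.$$

*Case 2: $m\lambda\le\mu_0:=\kappa/4$.* Call an index $i$ *good* if $(\mathbf K(\mathbf K+\mu_0I)^{-1})_{ii}\le1/2$, and *bad* otherwise. By (3.5) and (3.2), at most $N\Lambda^C$ indices are bad. For good $i$,
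$$\mathbf A_{ii}\ge\big((\mathbf K+\mu_0I)^{-1}\big)_{ii}\ge\frac1{2\mu_0}=\frac2\kappa.\tag{4.4}$$

By Proposition 2 and (4.1), the expected number of inputs above each $Q\in\mathcal F$ is at least $L^dm^{2\eta}\Lambda^{-C}$. Given that an input lies above $Q$, it lies above any prescribed $\Omega(Q,p)$ with probability at least $c$. For fixed $Q$, these sets form a class of VC dimension at most $CL^d$.

We apply Chernoff's bound to the number of inputs above $Q$, then the Vapnik–Chervonenkis inequality [4, Chapter 12] conditionally on this number, and finally a union bound over $\mathcal F$. This shows that, with probability at least $1/2$, at least $L^dm^\eta$ inputs lie above every set $\Omega(Q,p)$. Fix inputs in this event.

Discard each core that has at least $L^dm^\eta$ bad inputs above it. At most $N\Lambda^C/(L^dm^\eta)\le|\mathcal F|/2$ cores are discarded. The sums $g=\sum g_{Q,p_Q}$ over the remaining cores form a space of dimension $N_1\ge N\Lambda^{-C}$.

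By (3.9), each such $g$ satisfies $g(x_i)^2\ge\kappa\|g\|_\sigma^2$ at some good index $i$. In particular, the map $g\mapsto v=(g(x_j))_j$ is injective. By (4.3) and (4.4),
$$v^T\mathbf Av\le\|g\|_\sigma^2\le v_i^2/\kappa\le\tfrac12\sum_j\mathbf A_{jj}v_j^2 .$$
Lemma 3 now gives $\sum_i\min\{1,|w_i|^2\}\ge N_1/4$.

Given the inputs, the labels are independent and bounded, with variances at least $3/4$. So $\hat y_i-f_\rho(x_i)$ has second moment at least $\frac34|w_i|^2$, and its fourth moment is at most a constant times the square of its second moment. By the Paley–Zygmund inequality, $|\hat y_i-f_\rho(x_i)|\ge|w_i|/2$ with probability at least $c$. Since $|f_\rho|\le1/2$, the clipped prediction has conditional mean squared error at least $c\min\{1,|w_i|^2\}$.

By (4.2) and (4.1), the risk is at least $cN_1/M\ge h^{2s}\Lambda^{-C}$. This proves Theorem 2. □
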